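# On How Quickly Robust Averaging of Gradients Overfits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Zielinski propose to curb memorization by replacing the mean of the per-example gradients with a robust coordinate-wise average, such as a winsorized mean or a median. We ask how many steps the resulting algorithms need in order to overfit $m$ clean, independent examples when the losses are smooth and convex.

For the classical family of rank-based averages there are exactly three answers. The mean needs $\Theta(m)$ steps. The trimmed mean, and every other rule that spreads its weight over the ranks, needs $\Theta(\log m)$. The winsorized mean, the median, and every other rule that gives positive weight to a single quantile needs **two**. In the last case the training loss tends to zero, the test loss stays bounded away from zero, and the gradient coherence is at least $0.99$ throughout. The dimension is $O(m)$, which is optimal, and for a fixed number of steps the worst-case gap at winsorization level $c$ is $\Theta(c)$, however large $m$ is. At small learning rates, the mini-batch algorithms of Chatterjee and Zielinski also overfit within logarithmic training time.

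## 1. Introduction

Chatterjee and Zielinski (2022) explain generalization through the alignment, or *coherence*, of per-example gradients. Directions shared by many examples are stable, while directions due to a few examples lead to memorization. This suggests a remedy, *winsorized gradient descent* (WGD), in which the extreme per-example values in each coordinate are clipped before averaging. They also study a cheaper variant, M3, which takes the median of three micro-batch gradients. Both reduce overfitting in their experiments.

Their generalization bound, however, covers only the ordinary mean. Since robust averaging is meant to improve stability, one might expect it to satisfy a bound that is at least as good. The simplest place to check is the class of smooth convex losses, where the mean needs a number of steps proportional to the sample size before it can overfit. This leads to our question:

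> **How long can gradient descent with a robust average be run before it may overfit?**

We divide it into two parts.

**Q1.** If the gradients are coherent, the data are clean, and only a few steps are taken, must WGD generalize?

**Q2.** If not, does a gentler robust average keep the guarantee of the mean?

We prove the following answers.

**A1. No. At any fixed level of winsorization, two steps can memorize the entire training set.**

**A2. Not among rank-based averages. Trimming delays overfitting from two steps to logarithmically many, and only the mean does better.**

## 2. The Mechanism, Informally

Robustness limits the effect of a few wild values. Stability limits the effect of a single ordinary value. The two requirements can conflict.

Consider a coordinate in which every per-example gradient is $0$ or $1$, and clip $k=cm$ values on each side. If there are $k$ ones, the winsorized mean is $0$. If there are $k+1$, it is about $c$. The coordinate is therefore an election, and one example can cast the deciding vote.

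With random data such close elections are rare, so one step does little damage. It does, however, leave a fingerprint of the training set in the weights, and the fingerprints of different training sets are far apart compared with $1/m$. A smooth loss can tell them apart.

At the second step, each gradient can thus depend a little on the whole training set. Typical margins are only about $\sqrt m$ votes, so this small dependence is enough to decide every election. The results can be made to spell out any word, in particular a codeword that names the training set and has low loss only on its members.

A trimmed mean has no deciding votes, but it is biased on skewed data. The bias can point away from the minimizer of a strongly convex loss. A polynomially small fingerprint then grows geometrically and reaches constant size after logarithmically many steps.

## 3. A Warm-Up Example

In the "random" toy dataset of Chatterjee and Zielinski, the gradients are orthogonal and have disjoint supports, so their median is zero. Dense gradients behave differently.

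**Example 1 (Dense, nearly orthogonal gradients).** Let $z$ be uniform on $\{\pm d^{-1/2}\}^d$, let $\ell(w,z)=-w\cdot z$, and let $m$ be odd. Take one step of size $\eta$ from $0$.

With the mean, the expected generalization gap is $\eta/m$, and replacing one example moves the weights by at most $2\eta/m$.

With the median, each coordinate is a majority vote. The expected gap is $\eta\,\mathbb E|\epsilon_1+\dots+\epsilon_m|/m\asymp\eta/\sqrt m$, where the $\epsilon_i$ are random signs. Replacing one example overturns a given vote with probability $\Theta(m^{-1/2})$, so the weights move by $\Theta(\eta m^{-1/4})$ in root mean square. ∎

The gap here still vanishes as $m$ grows. What matters for us is the distance $m^{-1/4}$, which gives the second step room to work.

## 4. Rules to Combine Gradients

A *problem* consists of a distribution $\mathcal D$ on a finite set $Z$ and losses $\ell(\cdot,z):\mathbb R^d\to\mathbb R$ with gradients $g(w,z)$. It is *regular* if every loss is convex, $1$-Lipschitz and $1$-smooth. The last condition means that the gradient is $1$-Lipschitz.

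Let $S=(z_1,\dots,z_m)\sim\mathcal D^m$. Given a rule $A:\mathbb R^m\to\mathbb R$, applied to each coordinate separately, we run
$$w_0=0,\qquad w_{t+1}=w_t-\eta\,A\big(g(w_t,z_1),\dots,g(w_t,z_m)\big),\qquad 0<\eta\le1 .$$
Write $R$ for the test loss and $\hat R$ for the training loss, and set
$$\Phi_S=R-\hat R,\qquad \operatorname{gap}_T=\mathbb E\,\Phi_S(w_T).$$
The coherence of Chatterjee and Zielinski is
$$\alpha(w)=\frac{\|\mathbb E_z\, g(w,z)\|^2}{\mathbb E_z\|g(w,z)\|^2},$$
where $z$ is drawn from $S$ (training coherence) or from $\mathcal D$ (test coherence).

**Rank rules.** Sort $x\in\mathbb R^m$ as $x_{(1)}\le\dots\le x_{(m)}$, and let $Q_x(p)=x_{(r)}$ for $(r-1)/m<p<r/m$. At $p=r/m$, take $x_{(r+1)}$ if $p<1/2$, take $x_{(r)}$ if $p>1/2$, and take their average if $p=1/2$. A *rank rule*, or symmetric L-statistic, is
$$A(x)=\int Q_x\,d\mu .$$
Here $\mu$ is a probability measure on $(0,1)$ that is symmetric about $1/2$ and does not depend on $m$. It consists of a density bounded by a constant $\Lambda$ and finitely many atoms.

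**Example 2 (The usual rules).** For the mean, $\mu$ is uniform on $(0,1)$. For the trimmed mean, it is uniform on $(c,1-c)$. For WGD at level $c\in(0,1/2]$, it has density $1$ on $(c,1-c)$ and an atom of mass $c$ at each of $c$ and $1-c$. (We write $c$ as a fraction rather than a percentile.) The case $c=1/2$ is the median. ∎

**Mini-batch rules.** These draw a fresh uniformly random batch of fixed size $b\ge 3$ at each step. *WSGD* winsorizes within the batch, clipping at least one value on each side. *M3* splits the batch at random into three equal parts and takes the median of their means.

## 5. Memorization in Two Steps

**Theorem 1 (Two-Step Theorem).** *Fix a rank rule with an atom, and fix $\eta\in(0,1]$. There is $\gamma>0$ such that, for every sufficiently large $m$, there is a regular problem in dimension $O(m)$ with the following properties. The losses are nonnegative and all vanish at a common point of norm $1$. With probability $1-O(1/m)$:*

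1. *For every $t\ge2$,*
$$\hat R(w_t)=\tfrac14(1-\eta/2)^{2t}\qquad\text{and}\qquad R(w_t)\ge\hat R(w_t)+\gamma .$$
2. *For every $t\ge0$, the training and test coherence at $w_t$ are both at least $0.99$.*

*Moreover, $\operatorname{gap}_T\ge\gamma-o(1)$ for each fixed $T\ge2$. For WGD at level $c$, one can take $\gamma=\eta^4c/(2\cdot10^5)$.*

*Proof.* See Appendix B. ∎

Ordinary gradient descent learns this problem. After $T$ steps its training loss is at most $1/(2\eta T)$ and its gap is at most $2\eta T/m$. Its expected test loss is therefore $O(m^{-1/2})$ when $\eta T\asymp\sqrt m$. For WGD the gap opens at the second step and never closes.

> **Winsorization can itself cause memorization, even when the data are clean, the losses are convex, and the gradients are coherent.**

The dimension is optimal. For fixed $T$ the iterates lie in a ball of bounded radius, on which uniform convergence gives a gap of $O(\sqrt{d/m})$.

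## 6. Does a Gentler Rule Help?

Theorem 1 uses the atom. The next result uses only the fact that the rule differs from the mean.

**Theorem 2 (Amplification Theorem).** *Fix a rank rule other than the mean, or fix WSGD or M3. There are constants $C,C'$ such that, for every sufficiently large $m$, there is a regular problem in dimension $O(m)$ whose losses are $(1/C)$-strongly convex on the ball $\|w\|\le0.9$, and for which the following holds. Let $T=\lceil C\log m/\eta\rceil$.*

1. *For the rank rule and every $\eta\in(0,1]$, we have $\operatorname{gap}_T\ge1/250$. With probability $1-O(1/m)$, all iterates stay in the ball and $\Phi_S(w_t)\ge1/250$ for every $t\ge T$.*
2. *For WSGD or M3 and every $\eta\le m^{-C'}$, we have $\operatorname{gap}_T\ge1/250$.*

*Proof.* See Appendix C. ∎

With the same learning rate and number of steps, ordinary GD and SGD have gap $O(\log m/m)$ (Hardt et al., 2016).

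In this construction the algorithm starts near the minimizer of every loss and moves away from it. Chatterjee and Zielinski observed that training can deteriorate under heavy winsorization, and conjectured that positive feedback loops of the kind created by depth are responsible. The construction shows that such deterioration is also possible with strongly convex losses.

## 7. Bounding the Gap from Above

**Theorem 3 (Upper Bounds).** *For every regular problem, in any dimension:*

1. *Every rank rule has $|\operatorname{gap}_1|=O(m^{-1/4})$.*
2. *A rank rule without atoms has $|\operatorname{gap}_T|\le 2(e^{\Lambda\eta T}-1)/m$.*
3. *WGD at level $c$ has $|\operatorname{gap}_T|\le C(1+\eta T)^2(c+1/m)$, where $C$ is an absolute constant.*

*Proof.* See Appendix D. ∎

By Theorem 1 and part 3, for fixed $\eta$ and $T\ge2$ the worst-case gap of WGD as $m\to\infty$ is $\Theta(c)$. We can also answer our opening question for every rank rule.

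**Corollary 4 (Three Time Scales).** *Fix a rank rule, $\eta\in(0,1]$, and a sufficiently small $\gamma_0>0$. Let $T^*(m)$ be the least $T$ for which some regular problem has $\operatorname{gap}_T\ge\gamma_0$. For large $m$:*

| Weight measure $\mu$ | Examples | $T^*(m)$ |
|---|---|---|
| uniform | mean | $\Theta(m)$ |
| not uniform, no atom | trimmed mean | $\Theta(\log m)$ |
| has an atom | winsorized mean, median | $2$ |

*Proof.* The last two rows follow from Theorems 1–3. The first is known. A gradient step on a convex $1$-smooth function is non-expansive, which gives $\operatorname{gap}_T\le2\eta T/m$ (Hardt et al., 2016). The loss $-zw$, with $z$ uniform on $\{\pm1\}$, has $\operatorname{gap}_T=\eta T/m$. ∎

## 8. Comparison with Other Work

**Stability of robust aggregation.** The closest results are due to Boudou, Le Bars, Gupta and Bellet. Their 2025 paper studies distributed learning with $f$ misbehaving workers out of $n$, where each honest worker may have its own distribution. For the SMEA rule, it proves a stability overhead of $\Theta(f/(n-f))$ under data poisoning and a larger one under Byzantine failures, and it transfers the difference to generalization error.

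Their 2026 paper proves that only positively affine rules preserve monotonicity and co-coercivity of convex gradients, and derives additional instability from this. The expansion behind Theorem 2 is an instance of that phenomenon.

Instability on a chosen pair of datasets does not by itself imply overfitting on a random one. Our lower bounds concern the gap itself, for identically distributed data with no adversary, and they determine the number of steps required. To our knowledge, the two-step phenomenon and the classification in Corollary 4 are new.

**Lower bounds in stochastic convex optimization.** Feldman (2016) used codewords to build bad empirical minimizers in linear dimension. Amir, Koren and Livni (2021), Schliserman, Sherman and Koren (2024), Livni (2024), and Burla and Livni (2026) make gradient descent reach overfitting points. We borrow from this line of work the plan of recording the sample in the weights and then decoding it. In particular, our coupling of a fingerprint to a codeword parallels the link function of Burla and Livni, and prescribing sample-dependent gradients before interpolating follows Livni.

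Those constructions need losses that are not $O(1)$-smooth. Here the losses are smooth, and the instability comes from the averaging rule. The new ingredients are the separation bound for threshold fingerprints (Lemma 6), the smooth control of all votes at once (Lemma 7), and the amplification of many codewords by one convex loss (Lemma 8).

**Robust gradient descent.** Guarantees for coordinate-wise robust gradients, such as those of Yin et al. (2018) and Holland and Ikeda (2019), depend on the dimension and are informative when there are more examples than parameters. Our results concern the over-parameterized regime. The sensitivity of an exact median is itself well known. Feldman and Steinke (2017), for example, use a differentially private approximate median to obtain generalization under adaptive reuse of data.

## 9. Discussion and Directions for Future Work

These are worst-case results. The losses are built for the purpose, we give no efficient way to evaluate them, and we have not optimized the constants. They do not contradict the experiments of Chatterjee and Zielinski. They show that a guarantee explaining those experiments must use more than smoothness, coherence and the clipping of outliers. We leave three questions open.

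1. **Natural losses.** Which property of neural network gradients rules out the mechanism of Section 2? Example 1 suggests that sparsity plays a part.
2. **Mini-batches at practical learning rates.** Our result for WSGD and M3 needs a polynomially small learning rate. How much protection does sampling noise give at larger rates?
3. **Vanishing winsorization.** If only $k=o(m)$ values are clipped, part 3 of Theorem 3 bounds the gap after a fixed number of steps by $O((k+1)/m)$. For which $k$ is this attained?

---

## Appendix A. Basic Tools

Throughout, $m$ is sufficiently large. Constants $C$ may depend on the rule, and in Appendix B also on $\eta$. Error terms are uniform over examples and over the samples under consideration.

**Properties of rules.** For a mini-batch rule, let $A(x)$ denote its expected output over the choice of batch. Every rule we consider is symmetric in its arguments and satisfies
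$$A(\lambda x+t\mathbf 1)=\lambda A(x)+t\qquad(\lambda,t\in\mathbb R).\tag{1}$$
Let $G(k)$ be the value of $A$ on $k$ ones and $m-k$ zeros. Then $G$ is nondecreasing and $G(m-k)=1-G(k)$. For a rank rule,
$$\mu\big((0,k/m)\big)\le G(k)\le\mu\big((0,k/m]\big).\tag{2}$$

Write $\operatorname{rms}(x)=(\frac1m\sum_i x_i^2)^{1/2}$. Since $Q_x$ is monotone,
$$|Q_x(p)|\le\operatorname{rms}(x)/\sqrt{\min(p,1-p)}.\tag{3}$$
Hence a rank rule has $|A(x)|\le C\operatorname{rms}(x)$. Summing squares over coordinates shows that $\|w_t\|\le C\eta t$ on any regular problem.

**Interpolation.** For a family of triples $(w_i,g_i,f_i)$, define the *slack*
$$\operatorname{sl}(i,j)=f_i-f_j-g_j\cdot(w_i-w_j)-\tfrac12\|g_i-g_j\|^2 .$$
The slack is nonnegative whenever the triples are points, gradients and values of a convex $1$-smooth function on $\mathbb R^d$. The converse is due to Taylor, Hendrickx and Glineur (2017) and to Azagra and Mudarra (2017). We include a proof to keep track of the Lipschitz constant.

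**Lemma 5 (Interpolation).** *Suppose a bounded family of triples has $\|g_i\|\le1$ and $\operatorname{sl}(i,j)\ge0$ for all $i,j$. Then some convex, $1$-smooth, $1$-Lipschitz function $f$ has $f(w_i)=f_i$ and $\nabla f(w_i)=g_i$ for all $i$.*

*Proof.* For $g$ in the convex hull of the $g_i$, let $H(g)$ be the infimum of
$$\sum_i\lambda_i\big(g_i\cdot w_i-f_i-\tfrac12\|g_i\|^2\big)$$
over finite convex combinations with $\sum_i\lambda_ig_i=g$. Then $H$ is convex and bounded. Set
$$f(w)=\sup_g\big[g\cdot w-\tfrac12\|g\|^2-H(g)\big].$$
This is the conjugate of a $1$-strongly convex function, so it is convex and $1$-smooth. It is a supremum of $1$-Lipschitz functions, so it is $1$-Lipschitz.

At $w_j$, a combination with barycenter $g$ contributes
$$\sum_i\lambda_i\big(f_i+g_i\cdot(w_j-w_i)+\tfrac12\|g_i-g\|^2\big).$$
Replacing $g$ by $g_j$ can only increase this sum. The result is at most $f_j$ because $\operatorname{sl}(j,i)\ge0$. The point mass at $j$ attains $f_j$, and its affine function has slope $g_j$. ∎

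**Typical samples.** In both constructions, $\mathcal D$ is uniform on the cycle $Z=\mathbb Z_N$, where $N=100m$. We treat a sample as a multiset, and write $S(I)$ for the number of its examples in $I\subseteq Z$. There are at most $(101e)^m\le e^{6m}$ samples. The distance between two samples is
$$s(S,S')=\tfrac12\sum_z|S(z)-S'(z)|.$$

Let $L=\log^2m$. Call $S$ *typical* if at most $m/8$ pairs of its examples coincide and
$$\big|S(I)-|I|/100\big|\le L\sqrt{|I|}\quad\text{for every arc } I.\tag{4}$$
A typical sample has at least $3m/4$ points of multiplicity one, has $\sum_zS(z)^2\le2m$, and has no multiplicity above $2L$.

The number of coinciding pairs has mean and variance at most $m/200$. By Bernstein's inequality, (4) fails on a given arc with probability at most $2e^{-L/C}$. Chebyshev's inequality and a union bound over arcs show that $S$ is typical with probability $1-O(1/m)$.

**Lemma 6 (Fingerprints).** *Fix $\delta>0$, and let $k\in[\delta m,(1-\delta)m]$ be an integer. There are $n=O(m)$ sets $B_1,\dots,B_n\subseteq Z$ and a family $\mathcal S$ of typical samples, of probability $1-O(1/m)$, with the following property. For distinct $S,S'\in\mathcal S$ at distance $s$, the indicators $\mathbf 1\{S(B_j)\ge k\}$ and $\mathbf 1\{S'(B_j)\ge k\}$ differ for at least $n\sqrt{s/m}/C$ indices $j$. The constants depend only on $\delta$.*

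*Proof.* Fix a typical $S$ and any $S'\ne S$. Form a random set $B$ by including each point independently with probability $q=k/m$. We first show that the two indicators differ with probability at least $\sqrt{s/m}/C$.

At most $m/2$ points have $S'(z)\ge2$. Hence there is a set $Z_0$ of at least $m/8$ points on which $S=1$, and on which $S'$ is either identically $0$ or identically $1$. Put
$$X=|B\cap Z_0|,\qquad U=S(B\setminus Z_0),\qquad U'=S'(B\setminus Z_0).$$
Then $X$ is binomial and independent of $(U,U')$. Also $\mathbb EX+\mathbb EU=k$ and $\operatorname{Var}U\le m$. By Stirling's formula, for each fixed $K$,
$$\Pr(X=x)\ge\frac1{C_K\sqrt m}\quad\text{for all integers $x$ with }|x-\mathbb EX|\le K\sqrt m.\tag{5}$$

*Case 1: $S'=0$ on $Z_0$.* With probability at least $1/2$ we have $|U-\mathbb EU|\le2\sqrt m$. Condition on any value of $B\setminus Z_0$ for which this holds. The indicator for $S'$ is then fixed. By (5), the events $X\ge k-U$ and $X<k-U$ each have probability at least $1/C$. So the indicators differ with probability at least $1/C$.

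*Case 2: $S'=1$ on $Z_0$.* The difference
$$Y=U-U'=\sum_z\big(S(z)-S'(z)\big)\big(\mathbf 1\{z\in B\}-q\big)$$
has $\mathbb EY^2\ge2sq(1-q)$ and $\mathbb EY^4\le C(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $|Y|\ge\sqrt s/C$ with probability at least some constant $p_0>0$. By Chebyshev's inequality, for a large constant $K$, this event and $|U-\mathbb EU|\le K\sqrt m$ hold together with probability at least $p_0/2$.

The indicators differ exactly when
$$k-\max(U,U')\le X<k-\min(U,U').$$
This interval contains $|Y|$ integers and has $k-U$ as an endpoint. At least $\min(|Y|,\lfloor\sqrt m\rfloor)\ge\sqrt s/C$ of these integers lie within $(K+1)\sqrt m$ of $\mathbb EX$. The claim follows from (5).

Now take $n$ independent copies of $B$. By Chernoff's bound, fewer than half the expected number of disagreements occur with probability at most $\exp(-n\sqrt{s/m}/C)$. The number of samples at distance $s$ from $S$ is at most
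$$\binom{N+s-1}{s}^2\le(101em/s)^{2s}\le e^{C\sqrt{sm}}.$$
Let $n$ be a sufficiently large multiple of $m$. Then the probability that $S$ fails against some $S'$ is at most $\sum_{s=1}^m e^{-\sqrt{sm}}\le me^{-\sqrt m}$. Averaging over $S$, we can fix the sets so that the typical samples that fail have total probability at most $me^{-\sqrt m}$. Let $\mathcal S$ consist of the other typical samples. ∎

Given these sets, define
$$\xi_z=m^{-1/16}\Big(1,\ \tfrac{\mathbf 1\{z\in B_1\}}{\sqrt n},\dots,\tfrac{\mathbf 1\{z\in B_n\}}{\sqrt n}\Big),\qquad y_S=A(\xi_{z_1},\dots,\xi_{z_m}).$$
Both vectors have norm at most $\sqrt2\,m^{-1/16}$. Since $G$ is nondecreasing, Lemma 6 gives
$$\|y_S-y_{S'}\|^2\ge\frac{(G(k)-G(k-1))^2}{C}\,m^{-1/8}\sqrt{s(S,S')/m}\qquad(S,S'\in\mathcal S).\tag{6}$$

## Appendix B. Proof of the Two-Step Theorem

Let $\mu$ have an atom of mass $a$ at $q\le1/2$. By (2), some integer $k$ with $|k-qm|\le1$ has $G(k)-G(k-1)\ge a/2$. Apply Lemma 6 with this $k$. Set
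$$\zeta=\mu\big((0,q)\big)+a/2,\qquad \nu=q+\zeta^2.$$

Assign to each $S\in\mathcal S$ a codeword $\sigma_S\in\{\pm1\}^N$ so that $\sigma_S\cdot\sigma_{S'}\le N/2$ whenever $S\ne S'$. A greedy choice works. By Hoeffding's inequality, each codeword excludes at most a fraction $e^{-N/8}$ of the cube, and $e^{6m}e^{-N/8}<1$.

**Lemma 7 (Deciding every vote).** *There are vectors $h_z(S)\in\mathbb R^N$, for $z\in Z$ and $S\in\mathcal S$, such that:*

1. $A\big(h_{z_1}(S),\dots,h_{z_m}(S)\big)=a\,\sigma_S/(2\sqrt{\nu N})$;
2. $\|h_z(S)\|\le1+o(1)$;
3. $\|h_z(S)-h_z(S')\|\le o(1)\,\|y_S-y_{S'}\|$.

*Proof.* Let $[j,z]$ be the clockwise arc from $j$ to $z$, endpoints included. Define
$$\chi_{zj}(S)=\mathbf 1\big\{S([j,z])\le qm+2L\sigma_{S,j}\big\},$$
and let $k_j$ be the number of training examples with $\chi_{zj}(S)=1$. Multiplicities are at most $2L$, so
$$k_j\in(qm,\,qm+2L]\ \text{ if }\sigma_{S,j}=1,\qquad k_j\in(qm-4L,\,qm-2L]\ \text{ if }\sigma_{S,j}=-1 .$$
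By (2),
$$\zeta_j(S):=G(k_j)-a\sigma_{S,j}/2=\zeta+O(L/m).$$
Define
$$h_{z,j}(S)=\frac{\chi_{zj}(S)-\zeta_j(S)}{\sqrt{\nu N}} .$$

Part 1 follows from (1). By (4), $\sum_j\chi_{zj}\le qN+o(N)$. Since $(\chi_{zj}-\zeta_j)^2\le\chi_{zj}+\zeta_j^2$, part 2 follows.

For part 3, let $s=s(S,S')\ge1$ and $s_*=\min(s,2L\sqrt N)$. By (4), $|S(I)-S'(I)|\le s_*$ for every arc $I$. Therefore $\chi_{zj}(S)\ne\chi_{zj}(S')$ implies
$$|S([j,z])-qm|\le s_*+2L.$$
For fixed $z$, the arcs satisfying this inequality are nested. The longest and shortest of them differ by an arc $I$ with $S(I)\le2s_*+4L$, and (4) then gives $|I|\le C(s_*+L^2)$. Since $s_*\le(2sL\sqrt N)^{1/2}$, the two vectors $\chi_z$ differ in at most $CLm^{1/4}\sqrt s$ coordinates. Including the $O(L/m)$ differences between the offsets $\zeta_j$, we obtain
$$\|h_z(S)-h_z(S')\|^2\le CL\,m^{-1/4}\sqrt{s/m}.$$
By (6), this is at most $CLm^{-1/8}\|y_S-y_{S'}\|^2$. ∎

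**Prescribing the losses.** Write $w=(\theta,u,v)\in\mathbb R\times\mathbb R^{n+1}\times\mathbb R^N$. The first coordinate serves as a clock. Set
$$\psi(\theta)=\tfrac14(1-\theta)^2,\qquad\theta_t=1-(1-\eta/2)^t,$$
so that $\theta_{t+1}=\theta_t-\eta\psi'(\theta_t)$. Further, set
$$\varepsilon=\frac\eta{50},\qquad \rho=\frac{\eta\varepsilon a}{2\sqrt\nu}\le\varepsilon,\qquad u_S=\eta y_S,\qquad v_S=\frac{\rho\,\sigma_S}{\sqrt N}.$$

Fix $z\in Z$, and let $\iota_S=\mathbf 1\{z\notin S\}$. We prescribe the following triples for $\ell(\cdot,z)$, for all $S\in\mathcal S$.

| Level | Point | Gradient | Value |
|---|---|---|---|
| $0$ | $(0,0,0)$ | $(\psi'(0),\,-\xi_z,\,0)$ | $\psi(0)$ |
| $1$ | $(\theta_1,\,u_S,\,0)$ | $(\psi'(\theta_1),\,u_S/2,\,-\varepsilon h_z(S))$ | $\psi(\theta_1)+\lVert u_S\rVert^2/4$ |
| $t\ge2$ | $(\theta_t,\,(1-\frac\eta2)u_S,\,v_S)$ | $(\psi'(\theta_t),\,0,\,\iota_Sv_S/4)$ | $\psi(\theta_t)+\iota_S\rho^2/16$ |
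| $\infty$ | $(1,0,0)$ | $0$ | $0$ |

The family is bounded and all gradients have norm at most $1$. The slack of a pair is the sum of a clock term, equal to $(\theta-\theta')^2/8$, and a remainder from the other coordinates. We check that it is nonnegative in each of three cases.

*Different levels, at least one of which is $0$ or $1$.* Here $|\theta-\theta'|\ge\eta/4$, so the clock term is at least $\eta^2/128$. Apart from the clock, all points and gradients have norm at most $\varepsilon+o(1)$, and all values lie in $[0,\varepsilon^2/16+o(1)]$. The remainder is therefore at least $-5\varepsilon^2=-\eta^2/500$.

*Both at level $1$.* The slack is
$$\tfrac18\|u_S-u_{S'}\|^2-\tfrac12\varepsilon^2\|h_z(S)-h_z(S')\|^2,$$
which is nonnegative by part 3 of Lemma 7.

*Both at levels in $\{2,3,\dots,\infty\}$.* Put $\iota=0$ at level $\infty$. The remainder of $\operatorname{sl}(i,j)$ is:

- $0$, if $\iota_i=\iota_j=0$;
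- $\rho^2/32$, if $\iota_i=1$ and $\iota_j=0$;
- $\frac3{32}\|v_i-v_j\|^2$, if $\iota_i=\iota_j=1$, because $\|v_i\|=\|v_j\|$;
- $\frac14(\rho^2-v_i\cdot v_j)-\frac3{32}\rho^2$, if $\iota_i=0$ and $\iota_j=1$.

In the last case, either $v_i=0$ or the two samples differ. So $v_i\cdot v_j\le\rho^2/2$, and the remainder is positive.

Lemma 5 now provides $\ell(\cdot,z)$. The problem is regular and is fixed before the sample is drawn. Each loss has value and gradient zero at $(1,0,0)$, so by convexity it is nonnegative.

**The trajectory.** Suppose $S\in\mathcal S$. By (1), the first step leads to the level-$1$ point of $S$. By part 1 of Lemma 7, the second step leads to its level-$2$ point. From then on, every training example has gradient $(\psi'(\theta_t),0,0)$, so only the clock moves.

Thus $\hat R(w_t)=\psi(\theta_t)$ for $t\ge2$. Let $\pi\ge0.99$ be the probability that a fresh example lies outside $S$. Then
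$$R(w_t)-\hat R(w_t)=\pi\rho^2/16\ \ge\ \gamma:=0.99\,\rho^2/16 .$$
For WGD with $c<1/2$, we have $q=a=c$ and $\zeta=c/2$, so $a^2/(4\nu)=c/(4+c)$. For the median, $a^2/(4\nu)=1/3$. In both cases $\gamma\ge\eta^4c/(2\cdot10^5)$.

For every sample, $\Phi_S(0)=0$, and hence $|\Phi_S(w_T)|\le2\|w_T\|\le CT$. The samples outside $\mathcal S$ therefore contribute $O(T/m)$ to $\operatorname{gap}_T$.

**Coherence.** At $t=0$ and $t=1$, all examples share a clock gradient of magnitude at least $1/4$, and the rest of each gradient has norm at most $\varepsilon+o(1)$. Both coherences are at least $1/(1+16\varepsilon^2+o(1))>0.99$.

For $t\ge2$, the training coherence is $1$, and the test coherence is
$$\frac{\psi'(\theta_t)^2+\pi^2\rho^2/16}{\psi'(\theta_t)^2+\pi\rho^2/16}\ge\pi\ge0.99 .$$
This proves Theorem 1. ∎

## Appendix C. Proof of the Amplification Theorem

We first analyze the deterministic iteration with rule $A$. For a mini-batch rule, this is the iteration that follows the expected update. Sampling noise is handled at the end.

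**The bias.** For a rank rule, let $M(p)=\mu((0,p])$. For a mini-batch rule, let $M(p)$ be its expected output on $b$ independent Bernoulli$(p)$ inputs. The latter is a polynomial, and it is $O(p^2)$ as $p\to0$ because a single one gives output zero.

In both cases, $G(k_m)\to M(p)$ whenever $k_m/m$ tends to a continuity point $p$ of $M$. At such points $M(1-p)=1-M(p)$. Since $M$ is not the identity, some continuity point $q\in(0,1)$ has $M(q)<q$. Set
$$\kappa=\frac{q-M(q)}2,\qquad\tau=\frac\kappa{16}\le\frac1{32},\qquad\beta=\frac\kappa{72},\qquad\lambda=\frac{\beta\kappa}4 .$$

Since $M(0+)=0$, there is $\delta>0$ with $G(\lceil\delta m\rceil)\le1/4$. By the symmetry of $G$, some $k\in[\delta m,(1-\delta)m]$ has $G(k)-G(k-1)\ge1/(2m)$. Apply Lemma 6 with this $k$. By (6), distinct fingerprints $y_S$ are at distance at least $3r$, where $r=m^{-2}$.

**Lemma 8 (A convex amplifier).** *In dimension $O(m)$ there are unit vectors $e_S$, for $S\in\mathcal S$, and convex $1$-smooth functions $\varphi_z$, for $z\in Z$, with the following properties. For $S\ne S'$, we have $|e_S\cdot e_{S'}|\le\tau$. For every $z$, we have $\nabla\varphi_z(0)=0$. For $\rho\in[0,1]$, we have $\varphi_z(\rho e_S)=\lambda\rho^2/2$ and*
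$$A\big(\nabla\varphi_{z_1}(\rho e_S),\dots,\nabla\varphi_{z_m}(\rho e_S)\big)=\big(\lambda\rho-4\lambda\min(\rho,\tfrac14)\big)e_S .$$

*Proof.* Let $n'$ be a sufficiently large constant multiple of $N$. For $j\le n'$, let $I_j$ be the arc of length $\lceil qN\rceil$ starting at $j\bmod N$. Put $q'=\lceil qN\rceil/N$ and $P_{zj}=\mathbf 1\{z\in I_j\}-q'$. Then $\sum_jP_{zj}=0$.

Choose the $e_S$ independently and uniformly from $\{\pm1/\sqrt{n'}\}^{n'}$. By Hoeffding's inequality, each of the conditions
$$|e_S\cdot e_{S'}|\le\tau,\qquad\Big|\sum_je_{S,j}\,e_{S',j}\,P_{zj}\Big|\le\tau\qquad(S\ne S',\ z\in Z)$$
fails with probability at most $2e^{-\tau^2n'/2}$. There are at most $(N+1)e^{12m}$ conditions, so some choice satisfies them all.

By (4), $d_j:=q'-G(S(I_j))=2\kappa+o(1)$. Let $\bar d$ be the average of the $d_j$, and define
$$h_{z,j}(S)=\frac\kappa{\bar d}\;e_{S,j}\,\big(P_{zj}+d_j-\bar d\,\big).$$
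Since $\kappa/\bar d=1/2+o(1)$, we have
$$\|h_z(S)\|\le1,\qquad h_z(S)\cdot e_S=0,\qquad|h_z(S)\cdot e_{S'}|\le\tau\quad(S'\neq S).$$
By (1), however,
$$A\big(h_{z_1}(S),\dots,h_{z_m}(S)\big)=-\kappa e_S.\tag{7}$$
So the rule turns vectors orthogonal to $e_S$ into a multiple of $e_S$.

For each $z$, prescribe the triples
$$\Big(\rho e_S,\ \ \lambda\rho e_S+\beta\min(\rho,\tfrac14)\,h_z(S),\ \ \lambda\rho^2/2\Big),\qquad\rho\in[0,1],\ S\in\mathcal S .$$
Let $D$ be the distance between two of the points. If they belong to different samples, then
$$D^2\ge\rho_i^2+\rho_j^2-\rho_i\rho_j\ge\max\big(\rho_i\rho_j,\ (\rho_i+\rho_j)^2/4\big).$$
Hence $\|g_i-g_j\|\le\lambda D+\beta(\rho_i+\rho_j)\le3\beta D$. The contribution of $h_z$ to $g_j\cdot(w_i-w_j)$ is at most $\beta\tau\rho_i\rho_j\le\beta\tau D^2$.

If the two points belong to the same sample, that contribution is zero and $\|g_i-g_j\|\le(\lambda+\beta)D$. In either case,
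$$\operatorname{sl}(i,j)\ge\big(\lambda/2-\beta\tau-9\beta^2/2\big)D^2=0 .$$
Lemma 5 provides $\varphi_z$. The formula for the aggregated gradient follows from (1), (7) and $\beta\kappa=4\lambda$. ∎

**The losses.** Let $K_z$ be the convex hull of $0$ and of all $e_S$ with $z\in S$. Fix a smooth nonincreasing function $\Gamma$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $w=(u,v)$, define
$$F_z(u,v)=\tfrac12\|u-\xi_z\|^2+\tfrac\lambda2\|v\|^2+\varphi_z(v)+\tfrac14\operatorname{dist}(v,K_z)^2-m^{-5}\sum_{S\in\mathcal S}\Gamma\Big(\frac{\|u-y_S\|}r\Big)\sin(e_S\cdot v).$$
The terms of the last sum have disjoint supports, so that part has a Hessian of norm $O(m^{-5}r^{-2})=O(1/m)$. The rest is $\lambda$-strongly convex and $(\lambda+3/2)$-smooth. Hence $F_z/2$ is $1$-smooth and $(\lambda/4)$-strongly convex.

The gradient of $F_z/2$ at $0$ is $o(1)$, so it has norm at most $1$ on the ball $\|w\|\le0.9$. Apply Lemma 5 to the triples of $F_z/2$ on this ball. This gives a regular loss $\ell(\cdot,z)$ that agrees with $F_z/2$ there.

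**The trajectory.** Fix $S\in\mathcal S$ and put $\eta'=\eta/2$. We show by induction that
$$u_t=\theta_ty_S\ \text{ with }\theta_t\in[0,1],\qquad v_t=\rho_te_S\ \text{ with }\rho_t\in[0,3/4].$$
Such points lie inside the ball.

First, $u_t$ is not within distance $r$ of any other fingerprint $y_{S'}$. If it were, comparing first coordinates would give $(1-\theta_t)m^{-1/16}\le r$. This would imply $\|y_S-y_{S'}\|\le(1+\sqrt2)r<3r$, a contradiction. So only the term of $S$ in the last sum can be active.

That term has $u$-gradient $\omega_t(u_t-y_S)$, with $0\le\omega_t=O(1/m)$. By (1),
$$u_{t+1}-y_S=\big(1-\eta'(1+\omega_t)\big)(u_t-y_S).$$
The factor lies in $[0,1-\eta']$. Thus $u_{t+1}$ has the required form. Moreover, $\Gamma_t:=\Gamma(\|u_t-y_S\|/r)$ equals $1$ from some step $t_1=O(\log m/\eta)$ onward.

For a training example $z$ we have $v_t\in K_z$, so the distance term has zero gradient. By (1) and Lemma 8, $v_{t+1}=\rho_{t+1}e_S$, where
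$$\rho_{t+1}=\rho_t+\eta'\Big(4\lambda\min(\rho_t,\tfrac14)-2\lambda\rho_t+m^{-5}\Gamma_t\cos\rho_t\Big).$$
Since $m^{-5}\le\lambda/2$, this recursion preserves both $[0,3/4]$ and $[1/4,3/4]$. The induction is complete.

While $t\ge t_1$ and $\rho_t<1/4$, we have $\rho_{t+1}\ge(1+2\lambda\eta')\rho_t+\eta'm^{-5}/2$. So the quantity $\rho_t+m^{-5}/(4\lambda)$ grows by a factor of at least $1+2\lambda\eta'$ per step. It follows that $\rho_t\ge1/4$ for all $t\ge T=\lceil C\log m/\eta\rceil$.

**The gap.** Let $t\ge T$. The first term of $F_z(w_t)$ is $o(1)$. The second, third and fifth terms do not depend on $z$. The fourth vanishes for $z\in S$.

For $z\notin S$, every point of $K_z$ has inner product at most $\tau$ with $e_S$. Hence $\operatorname{dist}(v_t,K_z)\ge1/4-\tau\ge1/5$, and
$$\Phi_S(w_t)\ge\frac{0.99}{200}-o(1).\tag{8}$$
For any sample, $|\Phi_S(w_T)|\le o(1)+2\|w_T\|=O(\log m)$. The samples outside $\mathcal S$ therefore contribute $o(1)$ to $\operatorname{gap}_T$. This proves part 1.

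**Sampling noise.** For a mini-batch rule, let $V_t(w)$ be the random update direction at step $t$. Let $\bar w_t$ be the deterministic iterates analyzed above, which follow its expectation.

Both WSGD and M3 are $1$-Lipschitz in the maximum norm of their $b$ inputs, and both vanish at $0$. Summing squares over coordinates shows that $V_t$ is $\sqrt b$-Lipschitz and has norm at most $\sqrt b$.

Fix $S$ and let $E_t=\mathbb E\|w_t-\bar w_t\|^2$, where the expectation is over the batches. The noise at each step has conditional mean zero, so
$$E_{t+1}\le(1+\eta\sqrt b)^2E_t+\eta^2b,\qquad\text{and hence}\qquad E_T\le\eta\, b\,(\eta T)\,e^{2\sqrt b\,\eta T}.$$
Since $\eta T\le C\log m+1$, this is $o(1)$ when $\eta\le m^{-C'}$ and $C'$ is large enough. The function $\Phi_S$ is $2$-Lipschitz, so (8) carries over in expectation. The samples outside $\mathcal S$ again contribute $o(1)$. This proves part 2. ∎

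## Appendix D. Proof of the Upper Bounds

Let $w_t'$ be the iterates obtained when $z_1$ is replaced by an independent copy. The standard stability identity (Bousquet and Elisseeff, 2002; see also Appendix C of Chatterjee and Zielinski, 2022) gives
$$|\operatorname{gap}_T|=\big|\mathbb E[\ell(w_T',z_1)-\ell(w_T,z_1)]\big|\le\mathbb E\|w_T-w_T'\|.$$
Sorting does not increase $\ell^1$ distance. So the part $A_0$ of a rank rule that comes from its density satisfies
$$|A_0(x)-A_0(x')|\le\frac\Lambda m\sum_i|x_i-x_i'|.\tag{9}$$

**One step.** Let $x$ have i.i.d. entries, and obtain $x'$ by resampling $x_1$. Consider a rank $r$ with $r/m$ bounded away from $0$ and $1$.

Exactly one of $x_{(r)},x'_{(r)}$ is at most $t$ only if two independent events occur. First, exactly $r-1$ of the other $m-1$ entries are at most $t$, which has probability at most $C/\sqrt m$. Second, exactly one of $x_1,x_1'$ is at most $t$, which has probability at most $2\Pr(|x_1|\ge|t|)$.

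For $y\le y'$ we have $(y'-y)^2\le4\int_y^{y'}|t|\,dt$. Therefore
$$\mathbb E\big(x_{(r)}-x'_{(r)}\big)^2\le\frac C{\sqrt m}\int|t|\Pr(|x_1|\ge|t|)\,dt=\frac C{\sqrt m}\,\mathbb Ex_1^2 .$$
Combining this with (9), the same bound holds for $\mathbb E(A(x)-A(x'))^2$. Summing over the coordinates of $g(0,z)$ gives $\mathbb E\|w_1-w_1'\|^2\le C/\sqrt m$. This proves part 1.

**No atoms.** By (9) and the triangle inequality, $\delta_t=\|w_t-w_t'\|$ satisfies
$$\delta_{t+1}\le\delta_t+\eta\Lambda(\delta_t+2/m).$$
Since $\delta_0=0$, we obtain $\delta_T\le2(e^{\Lambda\eta T}-1)/m$. This proves part 2.

**Winsorization at level $c$.** By (3) and the Cauchy–Schwarz inequality,
$$\Big|A(x)-\frac1m\sum_ix_i\Big|\le c|Q_x(c)|+c|Q_x(1-c)|+\int_{(0,c)\cup(1-c,1)}|Q_x|\le4\sqrt c\,\operatorname{rms}(x).$$
So the WGD direction is always within $4\sqrt c$ of $\nabla\hat R$.

Let $\bar w_t$ be the iterates of gradient descent on $R$. They are deterministic, so $\mathbb E\,\Phi_S(\bar w_t)=0$ and $\mathbb E\|\nabla\Phi_S(\bar w_t)\|^2\le1/m$. The map $w\mapsto w-\eta\nabla\hat R(w)$ is non-expansive, and therefore
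$$\|w_{t+1}-\bar w_{t+1}\|\le\|w_t-\bar w_t\|+4\eta\sqrt c+\eta\|\nabla\Phi_S(\bar w_t)\| .$$
It follows that
$$\big(\mathbb E\|w_T-\bar w_T\|^2\big)^{1/2}\le D:=\eta T\big(4\sqrt c+m^{-1/2}\big).$$
Since $\nabla\Phi_S$ is $2$-Lipschitz, expanding $\Phi_S$ around $\bar w_T$ gives $|\operatorname{gap}_T|\le D/\sqrt m+D^2$. This proves part 3. ∎

## References

- I. Amir, T. Koren, R. Livni (2021). SGD generalizes better than GD (and regularization doesn't help). arXiv:2102.01117.
- D. Azagra, C. Mudarra (2017). An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. arXiv:1603.00241.
- T. Boudou, B. Le Bars, N. Gupta, A. Bellet (2025). Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning. arXiv:2506.18020.
- T. Boudou, B. Le Bars, N. Gupta, A. Bellet (2026). Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123.
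- O. Bousquet, A. Elisseeff (2002). Stability and generalization. *JMLR* 2.
- T. Burla, R. Livni (2026). All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
- S. Chatterjee, P. Zielinski (2022). On the generalization mystery in deep learning. arXiv:2203.10036.
- V. Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- V. Feldman, T. Steinke (2017). Generalization for adaptively-chosen estimators via stable median. arXiv:1706.05069.
- M. Hardt, B. Recht, Y. Singer (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML*.
- M. Holland, K. Ikeda (2019). Efficient learning with robust gradient descent. arXiv:1706.00182.
- R. Livni (2024). The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*.
- M. Schliserman, U. Sherman, T. Koren (2024). The dimension strikes back with gradients. arXiv:2401.12058.
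- A. Taylor, J. Hendrickx, F. Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161.
- D. Yin, Y. Chen, K. Ramchandran, P. Bartlett (2018). Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*.
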